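# Rank-Accuracy Tradeoffs in Nonconvex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the cost of solving a quadratic program to accuracy $\epsilon$ depends on $\epsilon$ when the number $k$ of negative eigenvalues is fixed. The main tool is the space-filling construction of Bailey and Telgarsky, which iterates tent maps. Firstly, we trade negative eigenvalues for accuracy: a program with $d>k$ of them reduces to a program with $k$ of them, solved to accuracy about $\epsilon^{d/k}$. Secondly, we prove under the Strong Exponential Time Hypothesis that the $\epsilon^{-k/2}$ running time of Vavasis's 1992 algorithm has the optimal exponent for every $k\ge1$. This holds for concave objectives, and it also holds over the unit cube. Lastly, we find the optimal exponent for every fixed rational objective with nondegenerate level sets, including products of linear functions.

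## 1 Introduction

This paper concerns the price of a small amount of nonconvexity. A convex quadratic program can be solved exactly in polynomial time (Kozlov et al., 1980), while one negative eigenvalue makes the problem NP-hard (Pardalos and Vavasis, 1991). Vavasis (1992) showed that $k$ negative eigenvalues can be handled by laying a grid over the $k$ concave directions and solving about $\epsilon^{-k/2}$ convex programs. Can an algorithm that sees the whole program do better than grid search? To our knowledge this has remained unresolved for every $k$, including $k=1$.

We work with the following normal form. After rescaling, any quadratic with at most $k$ negative eigenvalues can be written in this way on a polytope.

**Definition 1.1.** A *program of rank $k$* asks to minimize
$$f(x)=h(x)-|u(x)|^2$$
over a nonempty polytope $P$ given by linear inequalities. Here $h$ is any convex quadratic, $u$ is affine with $u(P)\subseteq[-1,1]^k$, and all data are rational. For $0<\epsilon\le1$, an *$\epsilon$-solution* is a point $x\in P$ with $f(x)\le\min_Pf+\epsilon$. An algorithm has *exponent $\alpha$* if it finds one in time $\epsilon^{-\alpha}\operatorname{poly}(L)$, where $L$ is the bit length of the input, including $\epsilon$.

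Vavasis allows the relative error $\epsilon(\max_Pf-\min_Pf)$ instead. Our lower bounds for quadratic programs hold under both conventions.

The results come in three parts.

- **Section 2: Changing the rank.** A program of rank $d$ at accuracy $\epsilon$ reduces in polynomial time to a program of rank $k<d$ at accuracy $(\epsilon/(4^{k+2}d))^{d/k}$. This needs no complexity assumption.

- **Section 3: Keeping the rank fixed.** Under the Strong Exponential Time Hypothesis (SETH), the best exponent at rank $k$ is exactly $k/2$. Some hypothesis is needed, since P = NP would give exponent zero.

- **Section 4: Leaving quadratics.** For a fixed rational objective with nondegenerate level sets, the best exponent under SETH is half the number of concave directions tangent to a level set. For a product of $k+1$ positive affine functions it is $k/2$.

Two of the lemmas may be useful elsewhere.

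- **Lossless encoding of satisfiability (Lemma 3.2).** With $k$ concave squares one can search $n$ Boolean variables at accuracy $4^{-n/k}$, up to a polynomial factor. Grid search on the resulting programs costs the same as trying all $2^n$ assignments, again up to a polynomial factor.

- **Exact polyhedral majorants (Lemma B.1).** Near a point where its Hessian is positive definite, a rational function has a polyhedral upper bound of size $\operatorname{poly}(D)$ that is exact on a whole grid of mesh $2^{-D}$.

The longer proofs are deferred to the appendix.

### 1.1 Related Work

For a polytope in $\mathbb R^N$, the algorithm of Vavasis (1992) solves $O((N^2/\sqrt\epsilon)^k)$ convex programs. Later work includes branch-and-bound methods (Luo et al., 2019; Cen and Xia, 2021) and extensions to integer variables (Del Pia, 2018). We know of none that lowers the exponent. Approximation schemes for products and other low-rank objectives were given by Kern and Woeginger (2007), Goyal and Ravi (2013), and Mittal and Schulz (2013).

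The closest hardness results are those of Pardalos and Vavasis (1991) for one negative eigenvalue and Matsui (1996) for a product of two linear functions. Both pack many variables into one linear form with geometrically growing coefficients. They exclude time polynomial in $\log(1/\epsilon)$ unless P = NP, but do not identify the exponent. Knauer et al. (2015) and Ari and Hildebrand (2026) prove parameterized lower bounds in which the number of concave directions grows. For smooth functions of $k$ variables given by an oracle, order $\epsilon^{-k/2}$ queries are necessary (Nemirovski and Yudin, 1983), but that argument does not apply to an explicit program.

Our starting point comes from generative networks. Bailey and Telgarsky (2018) showed that tent maps of increasing frequency, applied to one input, trace a curve through every cell of a high-dimensional cube. They used this to make few noise variables imitate many. We use it to make few concave directions imitate many.

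The link between tent maps and squares is the expansion used by Yarotsky (2017), and Lemma 2.1 is that expansion with an exact remainder. Relaxing repeated folds to linear constraints goes back to Ben-Tal and Nemirovski (2001). Beach et al. (2022) use tent maps in the direction opposite to ours, replacing a square by logarithmically many binary variables. Lemma B.1 adapts the moment representations of convex sets developed by Lasserre (2009), Helton and Nie (2010), and Scheiderer (2021).

### 1.2 Notation for Tent Maps

We write $|\cdot|$ for the Euclidean norm. Our tent map is $T(v)=2|v|-1$ on $[-1,1]$, which is the usual one after an affine change of variable. The iterate $T^j$ maps each of the $2^j$ dyadic intervals of length $2^{1-j}$ affinely onto $[-1,1]$.

For $D\ge1$, the *folding polytope* $F_D$ has variables $v_0,\dots,v_D\in[-1,1]$ and $p_j,q_j\ge0$, subject to
$$v_j=p_j-q_j,\qquad v_{j+1}=2(p_j+q_j)-1\qquad(0\le j<D).$$
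A point of $F_D$ is an *orbit* if $p_jq_j=0$ for all $j$. Equivalently, $p_j$ and $q_j$ are the positive and negative parts of $v_j$, and $v_j=T^j(v_0)$. When there are $k$ copies of $F_D$, a first index $i$ names the copy. We then write $s_i=v_{i0}$ and $s=(s_1,\dots,s_k)$.

A *formula* is a binary tree of AND and OR gates whose leaves are literals. We identify true with $+1$ and false with $-1$. SETH (Impagliazzo and Paturi, 2001) states that for every $\delta>0$ there is a clause width for which CNF satisfiability on $n$ variables cannot be decided in time $2^{(1-\delta)n}\operatorname{poly}(n)$.

## 2 Decreasing the Rank of a Program

Can one concave direction do the work of several? We show that it can, at a cost in accuracy that Section 3 proves optimal under SETH.

### 2.1 Filling the Cube with Orbits

The orbits in $F_D$ form a space-filling curve, which is not convex. A single concave square is enough to penalize departures from it.

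**Lemma 2.1.** For $0\le j\le D$, let
$$\Phi_j=\sum_{l<j}4^{1-l}p_lq_l,\qquad A_j=\sum_{l<j}4^{-l-1}(1+2v_{l+1}).$$
Then on $F_D$,
$$\Phi_j=4^{-j}v_j^2-v_0^2+A_j.\tag{1}$$
In particular, the affine function $\tau=A_D+4^{-D}$ satisfies
$$\tau-v_0^2=\Phi_D+4^{-D}(1-v_D^2)\in[0,4/3].\tag{2}$$
Moreover, $\tau=v_0^2$ on every orbit with $v_0\in2^{1-D}\mathbb Z$.

*Proof.* We have
$$4p_lq_l=(p_l+q_l)^2-(p_l-q_l)^2=\tfrac14(1+v_{l+1})^2-v_l^2.$$
Multiplying by $4^{-l}$ and summing gives (1), and hence the equality in (2). The upper bound follows from $4p_lq_l\le(p_l+q_l)^2\le1$. An orbit with $v_0\in2^{1-D}\mathbb Z$ has $v_{D-1}\in\{-1,0,1\}$, so $v_D=\pm1$ and both terms in (2) vanish. $\square$

Next we read $d$ coordinates off $k$ orbits. For $k=1$ this is the construction of Bailey and Telgarsky. For larger $k$ we let one coordinate draw on several orbits, so that $k$ need not divide $d$.

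**Lemma 2.2.** Let $d>k$ and $b\ge1$ be integers, let $J=\lceil(d-k)b/k\rceil$, and take $k$ copies of $F_J$. There is an explicit linear map $z$ from the variables $(v_{ij})$ to $\mathbb R^d$ with the following properties.

1. $|z|^2\le k\sum_{i,j}v_{ij}^2$ for all real values of the variables.
2. For every $u\in[-1,1]^d$ there are $k$ orbits at which $\|z-u\|_\infty\le2^{k-b}$.

The proof matches $k$ coordinates exactly with the ends of the orbits. It then runs the orbits backwards, spending $b$ of the $kJ$ free signs on each remaining coordinate.

### 2.2 Paying for Rank with Accuracy

Identity (1) converts a concave square in $v_j$ into a concave square in $v_0$ that is $4^j$ times larger. The only other cost is a nonnegative penalty which vanishes on orbits.

**Theorem 2.3.** Let $d>k\ge1$. Given a program of rank $d$ and an accuracy $\epsilon$, one can construct in polynomial time a program of rank $k$ whose $\epsilon'$-solutions project to $\epsilon$-solutions of the original, where
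$$\epsilon'\ge\left(\frac{\epsilon}{4^{k+2}d}\right)^{d/k}.$$

*Proof.* Let the given objective be $f=h-|u|^2$ on $P$, with minimum $f^*$. Let $b$ be the least integer with $4^b\ge4^{k+1}d/\epsilon$. Take $J$ and $z$ from Lemma 2.2, and put $\theta=4^{-J}/(3k)$. On $P\times F_J^k$, define
$$G=\theta f+2\theta|u-z|^2+2k\theta\sum_{i=1}^k\sum_{j=0}^J4^j\Phi_{ij}.$$

We first check the rank. Let $c=2k\theta\sum_{j\le J}4^j$, which is at most $1$. Using (1) and the identity $-|u|^2+2|u-z|^2=|u-2z|^2-2|z|^2$, we find that on the polytope
$$G+|s|^2=\theta h+\theta|u-2z|^2+2\theta\Big(k\sum_{i,j}v_{ij}^2-|z|^2\Big)+(1-c)|s|^2+2k\theta\sum_{i,j}4^jA_{ij}.$$
The right side is a convex quadratic, by part 1 of Lemma 2.2. So minimizing $G$ is a program of rank $k$.

We have $G\ge\theta f$ everywhere. Applying part 2 of Lemma 2.2 at a minimizer of $f$ gives
$$\min G\le\theta(f^*+2d\,4^{k-b})\le\theta(f^*+\epsilon/2).$$
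Hence $\epsilon'=\theta\epsilon/2$ suffices. Finally, $\epsilon'\ge\epsilon\,4^{-b(d-k)/k}/(24k)$. The stated bound follows from $4^b<4^{k+2}d/\epsilon$ and $24k\le4^{k+2}d$. $\square$

Thus exponent $\alpha$ at rank $k$ gives exponent $\alpha d/k$ at every fixed rank $d>k$. An improvement on grid search at rank one would improve it at all ranks.

## 3 Approximation at a Fixed Rank

From now on $k\ge1$ is a constant.

### 3.1 Upper Bounds by Grid Search

We recall the argument of Vavasis (1992) in our normal form.

**Proposition 3.1.** Programs of rank $k$ have an algorithm with exponent $k/2$.

*Proof.* Cut $[-1,1]^k$ into $\lceil\sqrt{k/\epsilon}\,\rceil^k$ equal cubes. For each center $z$, the function $f+|u-z|^2$ is a convex quadratic, so it can be minimized over $P$ in polynomial time. Each of these functions is at least $f$, and one of them exceeds $f$ by at most $\epsilon$ at a minimizer of $f$. Return the best point found. $\square$

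### 3.2 Lower Bounds for Concave Programs

The curve of orbits visits every orthant, so the signs along an orbit can spell any Boolean assignment. Each sign costs a factor of $4$ in accuracy. Grid search spends a factor of $2$ in time, per direction, to gain that same factor of $4$. The next lemma shows that the rest of the encoding costs only a polynomial factor.

**Lemma 3.2.** Let $\varphi$ be a formula with $\ell$ leaves and $n$ variables, where $k$ divides $n$. Put
$$\gamma=4^{-n/k}(n\ell)^{-2}.$$
In polynomial time one can construct at most $2n$ programs of rank $k$, each with objective $f=\sum_{i=1}^k(\tau_i-s_i^2)$ taking values in $[0,2k]$, such that the following hold.

1. If $\varphi$ is satisfiable, then some program has a feasible point with $f=0$ and $s\in2^{-n/k}\mathbb Z^k$.
2. If $\varphi$ is unsatisfiable, then $f\ge\gamma$ at every feasible point of every program.

The one difficulty is that $v_j$ may be exponentially close to zero, which makes its sign hard to read. This requires a long run of equal signs. We break all long runs by negating variables in a periodic pattern, and there are only $2n$ patterns to try.

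**Theorem 3.3.** Assume SETH. For every $k\ge1$, no algorithm for programs of rank $k$ has exponent less than $k/2$, even when $h$ is affine. The same holds for relative error.

*Proof.* Given a formula, add unused variables so that $k$ divides $n$. Solve each program of Lemma 3.2 with $\epsilon=\gamma/(4k)$. Under either convention the additive error is at most $\gamma/2$. So the formula is satisfiable exactly when some returned value is below $\gamma$. With exponent $\alpha$, this takes time
$$2^{2\alpha n/k}\operatorname{poly}(n,\ell).$$
If $\alpha<k/2$, this contradicts SETH. $\square$

**Corollary 3.4.** Assume SETH, and fix $d>k$. The power $d/k$ in Theorem 2.3 cannot be replaced by any $c<d/k$.

*Proof.* Together with Proposition 3.1, such a reduction would give exponent $ck/2<d/2$ at rank $d$. $\square$

Much smaller savings would also have consequences, in the manner of Abboud et al. (2016). Williams (2014) showed that NEXP lacks polynomial-size formulas if satisfiability of polynomial-size formulas is decidable in deterministic time $2^n/n^{\omega(1)}$. The proof of Theorem 3.3 has $\log_2(1/\epsilon)\ge2n/k$, so it gives the following.

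**Corollary 3.5.** Suppose that for some $k$, programs of rank $k$ can be solved deterministically in time $\epsilon^{-k/2}\operatorname{poly}(L)/(\log(1/\epsilon))^{\omega(1)}$. Then NEXP does not have polynomial-size formulas.

### 3.3 Lower Bounds for the Unit Cube

The programs above keep their complexity in the constraints. It can be moved into the convex part of the objective instead.

**Theorem 3.6.** Assume SETH. For every $k\ge1$, no algorithm for programs of rank $k$ over unit cubes $[0,1]^N$ has exponent less than $k/2$. The same holds for relative error.

For relative error the penalty weights must stay polynomially bounded. We arrange this by letting the weights in $\Phi_D$ decay slightly faster than $4^{-j}$. The restrictions in Theorems 3.3 and 3.6 cannot be imposed together, since a quadratic whose entire Hessian has fixed rank can be optimized over a cube in polynomial time (Hladík et al., 2021).

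## 4 From Quadratics to Other Objectives

Which feature of a quadratic sets the exponent? Fix a rational box $B\subset\mathbb R^m$ and a rational function $g$ with rational coefficients and no poles in $B$. The problem $\operatorname{Min}(g,B)$ takes a polytope $P$ and an affine map $u$ with $u(P)\subseteq B$. It asks to minimize $g(u(x))$ over $P$ within additive error $\epsilon$.

At a point $a$ with $\nabla g(a)\ne0$, the *tangential Hessian* is the restriction of the quadratic form $\nabla^2g(a)$ to the hyperplane $\nabla g(a)^\perp$.

**Theorem 4.1.** Let $1\le k\le m-1$.

1. Suppose the tangential Hessian has $k$ negative eigenvalues at some interior point of $B$. Under SETH, $\operatorname{Min}(g,B)$ has no algorithm with exponent less than $k/2$.
2. Suppose that at every point of $B$ the gradient is nonzero and the tangential Hessian has at most $k$ nonpositive eigenvalues. Then $\operatorname{Min}(g,B)$ has an algorithm with exponent $k/2$.

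When the tangential Hessian is defined and nonsingular throughout $B$, its number of negative eigenvalues is constant, and the two bounds meet.

For the lower bound, we cannot simply zoom in until $g$ looks quadratic, because that would spend the accuracy we are trying to measure. We work on a patch of constant size and cancel the higher-order terms exactly, using Lemma B.1.

**Corollary 4.2.** A product of $k+1$ affine functions that are positive on a polytope can be minimized within a factor $1+\epsilon$ with exponent $k/2$. Under SETH, no smaller exponent is possible.

*Proof.* Take $g(u)=\prod_iu_i$ on $B=[1,2]^{k+1}$. The tangential Hessian of $g$ is $g$ times that of $\log g$, so it is negative definite. Since $1\le g\le2^{k+1}$ on $B$, additive and multiplicative errors agree up to a constant, and Theorem 4.1 gives both bounds on $B$. A general instance splits into $\operatorname{poly}(L)$ rescaled instances on $B$, by cutting the range of each factor at the powers of two. $\square$

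## 5 Conclusions and Future Work

Under SETH, grid search has the best exponent at every rank. It is natural to ask which families of polytopes admit something faster. Our constraints copy variables and multiply them by two, so the proof does not cover flow polytopes or other totally unimodular systems with $h$ affine.

Theorem 4.1 also leaves a gap when the tangential Hessian is singular, as it is for sums of linear ratios. We do not know whether the optimal exponent is always a multiple of $1/2$.

Finally, Theorem 2.3 moves in only one direction. A converse, trading accuracy back for rank, would show without any hypothesis that the optimal exponent is proportional to $k$.

## References

- A. Abboud, T. D. Hansen, V. Vassilevska Williams, and R. Williams. Simulating branching programs with edit distance and friends. *STOC*, 2016.
- C. Ari and R. Hildebrand. Curvature batching for integer and mixed-integer quadratic programming. arXiv:2604.04851, 2026.
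- B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. arXiv:1810.11158, 2018.
- B. Beach, R. Hildebrand, and J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. *J. Global Optim.*, 2022.
- A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- X. Cen and Y. Xia. A new global optimization scheme for quadratic programs with low-rank nonconvexity. *INFORMS J. Comput.*, 2021.
- A. Del Pia. On approximation algorithms for concave mixed-integer quadratic programming. *Math. Program.*, 2018.
- V. Goyal and R. Ravi. An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Oper. Res. Lett.*, 2013.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- J. W. Helton and J. Nie. Semidefinite representation of convex sets. *Math. Program.*, 2010.
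- M. Hladík, M. Černý, and M. Rada. A new polynomially solvable class of quadratic optimization problems with box constraints. *Optim. Lett.*, 2021.
- R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.
- W. Kern and G. Woeginger. Quadratic programming and combinatorial minimum weight product problems. *Math. Program.*, 2007.
- C. Knauer, S. König, and D. Werner. Fixed-parameter complexity and approximability of norm maximization. *Discrete Comput. Geom.*, 2015.
- M. Kozlov, S. Tarasov, and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.
- J. B. Lasserre. Convexity in semialgebraic geometry and polynomial optimization. *SIAM J. Optim.*, 2009.
- H. Luo, X. Bai, G. Lim, and J. Peng. New global algorithms for quadratic programming with a few negative eigenvalues based on alternative direction method and convex relaxation. *Math. Program. Comput.*, 2019.
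- T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.*, 1996.
- S. Mittal and A. Schulz. An FPTAS for optimizing a class of low-rank functions over a polytope. *Math. Program.*, 2013.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- P. Pardalos and S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.*, 1991.
- C. Scheiderer. Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.*, 2021.
- S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Program.*, 1992.
- R. Williams. Nonuniform ACC circuit lower bounds. *J. ACM*, 2014.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

## A Omitted proofs

### A.1 Proof of Lemma 2.2

Put $z_i=v_{iJ}$ for $i\le k$. List the pairs $(i,j)$ with $j<J$ in the order
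$$(1,J-1),\dots,(1,0),\ (2,J-1),\dots,(2,0),\ \dots,\ (k,0).$$
Cut the first $(d-k)b$ entries into consecutive blocks of length $b$, one for each remaining coordinate.

A block consists of $r\le k$ segments, each lying in a different copy of $F_J$. If its $t$th segment occupies levels $j,\dots,j+l_t-1$ of copy $i$, write $v^{(t)}=v_{ij}$. The coordinate of $z$ belonging to this block is
$$\sum_{t=1}^r\alpha_tv^{(t)},\qquad\text{where }\alpha_1=1\text{ and }\alpha_{t+1}=2^{1-l_t}\alpha_t.$$
Each coordinate of $z$ involves at most $k$ variables, with coefficients in $(0,1]$, and no variable is used twice. Cauchy–Schwarz gives part 1.

For part 2, set $v_{iJ}=u_i$ for $i\le k$, and process the segments in list order. When we reach a segment, its endpoint $v_{i,j+l_t}$ has already been fixed. This endpoint has a preimage under $T^{l_t}$ in every dyadic interval of length $2^{1-l_t}$. We can therefore extend the orbit backwards so that $v^{(t)}$ is within $2^{1-l_t}$ of any chosen number in $[-1,1]$.

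Within a block, let $e_1$ be the target coordinate of $u$, so that $|e_1|\le\alpha_1$. Choose $v^{(t)}$ within $2^{1-l_t}$ of $e_t/\alpha_t$, and put $e_{t+1}=e_t-\alpha_tv^{(t)}$. By induction $|e_{t+1}|\le\alpha_{t+1}$. The final error is at most $\alpha_{r+1}=2^{r-b}\le2^{k-b}$. Fill any unused levels with arbitrary preimages. $\square$

### A.2 Proof of Lemma 3.2

Let $M=n/k$ and $\eta=1/(4n)$. Index the Boolean variables by pairs $(i,j)$ with $1\le i\le k$ and $0\le j<M$.

**The programs.** Let $r$ be the least integer with $2^r>n$, so that $2^r\le2n$. For $\mu=(\mu_0,\dots,\mu_{r-1})\in\{\pm1\}^r$, obtain $\varphi_\mu$ from $\varphi$ by negating variable $(i,j)$ whenever $\mu_{j\bmod r}=-1$. We build one program for each $\varphi_\mu$.

Take $k$ copies of $F_{M+1}$, and give each node of the formula a value $y$. A leaf containing variable $(i,j)$ has value $p_{ij}$ if the literal is positive and $q_{ij}$ if it is negative. Each gate has a new variable $y\in[0,1]$. Writing $y',y''$ for the values of its children, we impose
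$$y\le y',\ \ y\le y''\ \text{ at AND gates},\qquad y\le y'+y''\ \text{ at OR gates},\qquad y_{\rm root}\ge\eta.\tag{3}$$
The polytope is nonempty: take every $v_{ij}=0$, every $p_{ij}=q_{ij}=1/4$, and every gate value $\eta$. The objective $f$ lies in $[0,2k]$ by (2).

**Satisfiable formulas.** Fix a satisfying assignment of $\varphi$. Multiplying its entry $(i,j)$ by $\mu_{j\bmod r}$ gives a satisfying assignment $\sigma$ of $\varphi_\mu$. Consider a window of $r$ consecutive positions in one copy. Exactly one $\mu$ makes $\sigma$ equal to $+1$ throughout this window. There are at most $n<2^r$ windows, so we can choose $\mu$ for which no window is all $+1$.

In each copy, dropping the index $i$, define an orbit by
$$v_{M+1}=-1,\qquad v_M=0,\qquad v_j=\sigma_j\,\frac{1+v_{j+1}}2\quad(j<M).$$
Then $v_0\in2^{-M}\mathbb Z$, and $f=0$ by (2).

We claim that $|v_j|\ge\eta$ for $j<M$. If $j=M$ or $\sigma_j=-1$, then $1-v_j\ge1$. If $\sigma_j=+1$, then $1-v_j=(1-v_{j+1})/2$. Runs of $+1$ have length at most $r-1$, so $1-v_j\ge2^{1-r}$ for all $j\le M$. It follows that
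$$1-|v_j|=\frac{1-v_{j+1}}2\ge2^{-r}\qquad(j<M),$$
and also $1-|v_M|=1$. Hence for $j<M$,
$$|v_j|=\frac{1+v_{j+1}}2\ge\frac{1-|v_{j+1}|}2\ge2^{-r-1}\ge\eta.$$

Every true leaf therefore has value at least $\eta$. Giving true gates the value $\eta$ and false gates the value $0$ satisfies (3).

**Unsatisfiable formulas.** Take a feasible point of any of the programs, and let
$$t=\max_{i,\ j<M}\min(p_{ij},q_{ij}).$$
Declare variable $(i,j)$ true when $p_{ij}\ge q_{ij}$. Every false leaf then has value at most $t$. By (3) and induction, a false subformula with $\ell'$ leaves has value at most $\ell't$. The root is false, so $t\ge\eta/\ell$. By (2),
$$f\ge4^{2-M}t^2\ge4^{2-M}\eta^2/\ell^2=\gamma.\qquad\square$$

### A.3 Proof of Theorem 3.6

Keep $M$, $\eta$, $\gamma$ and the formulas $\varphi_\mu$ from above. The variables are now the $p_{ij},q_{ij}$ with $j<M$, the gate values, and slack variables defined below. All of them range over $[0,1]$. We use the abbreviations
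$$v_{ij}=p_{ij}-q_{ij},\qquad a_{ij}=2(p_{ij}+q_{ij}),\qquad v_{iM}=0.$$
Write the inequalities (3) as $\alpha_c\ge0$, where $\alpha_c$ is the larger side minus the smaller side. Note that $\alpha_c\le2$ on the cube. Give each inequality a slack variable $\xi_c$. With $\lambda=M/(M+1)$ and $\omega_j=(\lambda/4)^j$, define
$$f=\sum_{i,\ j<M}\Big(4\omega_jp_{ij}q_{ij}+M(a_{ij}-1-v_{i,j+1})^2\Big)+\sum_c(\alpha_c-2\xi_c)^2.$$
Every term is nonnegative on the cube, and $f\le\operatorname{poly}(n,\ell)$ there.

**The rank.** Since $4pq=a^2/4-v^2$, the quadratic part of the first sum in one copy equals
$$-v_0^2+\sum_{j<M}\Big(\frac{\omega_j}4\big(a_j^2-\lambda v_{j+1}^2\big)+M(a_j-v_{j+1})^2\Big).$$
For all real $a$ and $v$ we have $a^2+M(a-v)^2\ge\lambda v^2$, as one sees by minimizing over $a$. Since $\omega_j/4\le1$, each summand is a positive semidefinite form. So $f+|s|^2$ is convex, and the program has rank $k$.

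**The gap.** If $\varphi$ is satisfiable, the point constructed in Section A.2 gives $f=0$ for some $\mu$, once we set $\xi_c=\alpha_c/2$.

Suppose $\varphi$ is unsatisfiable. Take any point of the cube, and put $\rho=2^M\sqrt f$. Because $\lambda^j\ge1/3$, we have $4\omega_j\ge4^{-M}$ for $j<M$. Hence $\min(p_{ij},q_{ij})\le\rho$ for all $i,j$. Also $\alpha_c\ge-\rho$ for all $c$.

Define an assignment as in Section A.2. By induction, a false subformula with $\ell'$ leaves has value at most $(2\ell'-1)\rho$. The root inequality then gives $\eta\le2\ell\rho$, which is $f\ge\gamma/64$.

The proof of Theorem 3.3 now applies, with $\epsilon$ smaller by a polynomial factor. $\square$

### A.4 Proof of Theorem 4.1

All constants in this proof depend only on $g$ and $B$.

**Part 1.** The hypothesis is an open condition, so it holds at a rational interior point $a$. Choose independent rational vectors $e_1,\dots,e_k\in\nabla g(a)^\perp$ on whose span $\nabla^2g(a)$ is negative definite. Choose a rational $e_{k+1}$ with $\nabla g(a)\cdot e_{k+1}=1$. For $t\in\mathbb R^{k+1}$ near zero, put
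$$\hat g(t)=g\Big(a+\sum_it_ie_i\Big)-g(a)=t_{k+1}+O(|t|^2).$$
For a large rational $K>0$ and a small rational $\kappa>0$, the function
$$\psi(t)=-\hat g(t)+K\hat g(t)^2-\kappa\sum_{i\le k}t_i^2$$
has a positive definite Hessian at $0$. Indeed, its leading $k\times k$ block is positive definite for small $\kappa$, and $K$ affects only the last diagonal entry.

Fix a rational $\rho>0$ so small that Lemma B.1 applies to $\psi$ and the following hold:

- For $t\in[-\rho,\rho]^{k+1}$, the point $a+\sum_it_ie_i$ lies in $B$, and $|\hat g(t)|\le1/K$.
- For $s\in[-1,1]^k$, we have $\hat g(\rho s,-\rho)<0<\hat g(\rho s,\rho)$.

Let $C$ be a Lipschitz constant of $w\mapsto\hat g(\rho w)$ on $[-1,1]^{k+1}$. Given a formula, put $\epsilon=\kappa\rho^2\gamma/3$. Let $D$ be the least integer with $D\ge n/k$ and $C2^{-D}\le\epsilon$.

Take the product of a polytope from Lemma 3.2 with the polytope of Lemma B.1, and add the linear constraints
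$$w_i=s_i\quad(i\le k),\qquad H+\kappa\rho^2\sum_i\tau_i\le0.\tag{4}$$
Set $u=a+\rho\sum_iw_ie_i$, so that $g(u)-g(a)=\hat g(\rho w)$. At every feasible point,
$$0\ge\psi(\rho w)+\kappa\rho^2\sum_i\tau_i=-\hat g(\rho w)+K\hat g(\rho w)^2+\kappa\rho^2f.$$
If the formula is unsatisfiable, it follows that $\hat g(\rho w)\ge3\epsilon$ at every feasible point.

If it is satisfiable, take the point with $f=0$ and $s\in2^{-n/k}\mathbb Z^k$. Let $w=(s,w_{k+1})$, where $w_{k+1}$ is the least multiple of $2^{-D}$ in $[-1,1]$ with $\hat g(\rho w)\ge0$. The preceding multiple gives a negative value, so $0\le\hat g(\rho w)\le\epsilon$. Lemma B.1 lets us take $H=\psi(\rho w)$. The left side of the inequality in (4) is then $-\hat g+K\hat g^2\le0$, so this point is feasible.

We can thus decide satisfiability by discarding the empty polytopes and solving the rest to accuracy $\epsilon$. Since $\epsilon$ is a constant multiple of $\gamma$, the conclusion follows as in Theorem 3.3.

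**Part 2.** Fix $a\in B$. The form $\nabla^2g(a)$ is positive definite on a subspace of $\nabla g(a)^\perp$ of dimension $m-1-k$. Adjoin $\nabla g(a)$ to obtain a subspace $S$ of dimension $m-k$. For large rational $K$, the form
$$\nabla^2g(a)+K\,\nabla g(a)\nabla g(a)^\top$$
is positive definite on $S$. It becomes positive definite on $\mathbb R^m$ after adding $2U^\top U$, where $U$ is a large multiple of a $k\times m$ matrix with kernel $S$. A small perturbation makes $U$ rational.

Let $\chi(y)=y+\frac K2(y-y_0)^2$, with $y_0$ rational and close to $g(a)$. On a small rational box around $a$, the function $\chi(g(u))+|Uu|^2$ is convex and $\chi'(g(u))\ge1/2$. Finitely many such boxes cover $B$, and this cover does not depend on the input.

For each box, restrict $P$ to the points that $u$ maps into it. The grid argument of Proposition 3.1 minimizes $\chi\circ g$ there within $\epsilon/2$, using $O(\epsilon^{-k/2})$ convex problems. Each is solved within $\epsilon/4$ in polynomial time by the ellipsoid method (Grötschel et al., 1988). Since $\chi'\ge1/2$, the result minimizes $g$ on that part of $P$ within $\epsilon$. Return the best point over all boxes. $\square$

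## B Additional Lemma

**Lemma B.1.** Let $\psi$ be a rational function on $\mathbb R^m$ with rational coefficients, no pole at $0$, and $\nabla^2\psi(0)$ positive definite. Fix a sufficiently small rational $\rho>0$. Given $D$, one can construct in time $\operatorname{poly}(D)$ a polytope, together with affine functions $w$ and $H$ on it, such that:

1. At every point, $w\in[-1,1]^m$ and $H\ge\psi(\rho w)$.
2. Every element of $2^{-D}\mathbb Z^m\cap[-1,1]^m$ is the value of $w$ at some point where $H=\psi(\rho w)$.

*Proof.* We first write the gap between $\psi$ and its tangent planes as a weighted sum of squares. We then impose the nonnegativity of each square with a folding polytope.

**A sum of squares.** Write $\psi=N/Q$, where $N$ and $Q$ are polynomials and $Q(0)=1$. For $a$ near $0$, the polynomial
$$x\mapsto Q(x)\big(\psi(x)-\psi(a)-\nabla\psi(a)\cdot(x-a)\big)$$
vanishes at $a$ together with its gradient. By Taylor's formula with integral remainder, it equals $(x-a)^\top R(x,a)(x-a)$ for a symmetric matrix $R$. The entries of $R$ are polynomials in $x$ of degree at most some fixed $e$, with coefficients continuous in $a$. Also $R(0,0)=\frac12\nabla^2\psi(0)$.

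Choose finitely many vectors $c_l$, with dyadic entries and $\|c_l\|_1\le1$, such that $R(0,0)$ is interior to the cone $\mathcal K$ generated by the matrices $c_lc_l^\top$. To find them, note that the identity matrix is interior to the cone generated in this way by the coordinate vectors and their pairwise sums and differences. Apply $R(0,0)^{1/2}$ to those vectors, perturb them slightly, and rescale.

Let $B_\alpha(t)$ be the Bernstein basis on $[-1,1]^m$ of degree $e$ in each variable. These polynomials are nonnegative on the cube and sum to $1$. Expand
$$R(\rho t,\rho w)=\sum_\alpha B_\alpha(t)R_\alpha(w).$$
As $\rho\to0$, each $R_\alpha(w)$ tends to $R(0,0)$, uniformly for $w\in[-1,1]^m$. So for small $\rho$, every $R_\alpha(w)$ lies in $\mathcal K$, and $Q(\rho t)>0$ on the cube. Put $b_\alpha(t)=B_\alpha(t)/Q(\rho t)$. For each $w\in[-1,1]^m$ we obtain an identity of functions of $t$,
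$$\psi(\rho t)-\psi(\rho w)-\rho\nabla\psi(\rho w)\cdot(t-w)=\sum_{\alpha,l}\lambda_{\alpha l}(w)\,b_\alpha(t)\,(c_l\cdot t-c_l\cdot w)^2,\tag{5}$$
with all $\lambda_{\alpha l}(w)\ge0$.

**The polytope.** Let $V$ be the span of the functions $1$, $t_1,\dots,t_m$, $\psi(\rho t)$, and $b_\alpha(t)(c_l\cdot t)^j$ for $j=0,1,2$. This space has constant dimension. Our variables are the coordinates of a linear functional $E$ on $V$, with respect to a basis chosen from these functions. We confine them to a fixed rational box containing all evaluations at points of $[-1,1]^m$.

Define $w=E[t]$ and $H=E[\psi(\rho t)]$. Require
$$E[1]=1,\qquad w\in[-1,1]^m,\qquad\beta_\alpha:=E[b_\alpha]\ge0.$$
Choose $D'=D+O(1)$ so that $c_l\cdot w\in2^{1-D'}\mathbb Z$ whenever $w\in2^{-D}\mathbb Z^m$. For each pair $(\alpha,l)$, require a point of $F_{D'}$ with
$$E[b_\alpha\,(c_l\cdot t)]=\beta_\alpha v_0,\qquad E[b_\alpha\,(c_l\cdot t)^2]=\beta_\alpha\tau.\tag{6}$$
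These conditions are linear if we use $\beta_\alpha$ times the point of $F_{D'}$ as the variable, which amounts to multiplying every constant term by $\beta_\alpha$. When $\beta_\alpha=0$, the scaled constraints force all the scaled variables to vanish, in agreement with (6).

**The two properties.** By (6) and (2), for every real $y$,
$$E[b_\alpha\,(c_l\cdot t-y)^2]=\beta_\alpha(\tau-2v_0y+y^2)\ge\beta_\alpha(v_0-y)^2\ge0.$$
Apply $E$ to (5) with $w=E[t]$. The linear term vanishes and the right side is nonnegative, so $H\ge\psi(\rho w)$.

For a grid point $w$, let $E$ be evaluation at $w$. For the pair $(\alpha,l)$, use the orbit starting at $v_0=c_l\cdot w$. Lemma 2.1 gives $\tau=v_0^2$, so (6) holds, and $H=\psi(\rho w)$. $\square$
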